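# On the Near-Optimality of Low Rank plus Gaussian Sketches among Nonadaptive Linear Sketches for $\ell^0$ Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Feng, Jojic, Yang and Huang (2017) reduce the dimension of the $\ell^0$ sparse approximation problem either by a low rank projection or by a random projection. We determine, up to a $\log\log$ factor squared, how much any other nonadaptive linear sketch can save over the best combination of the two. Fix any dictionary. Suppose that some randomized sketch with $m$ rows, with any decoder, has expected objective gap at most $\varepsilon$ for every signal of norm at most $1.1$. Then a suitable fixed projection together with a Gaussian sketch has expected gap $O(\varepsilon)$ on the unit ball, using $O((m+\log\frac1\varepsilon)\log^2\frac1\varepsilon)$ rows. Conversely, we construct dictionaries on which every such combination needs $\Omega(m\log^2\frac1\varepsilon/(\log\log\frac1\varepsilon)^2)$ rows. The results concern the number of measurements, not running time.

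## 1 Introduction

We ask how many linear measurements of a signal $x\in\mathbb R^d$ are needed to approximately solve

$$\min_{z\in\mathbb R^n}L_x(z)=\|x-Dz\|^2+\lambda\|z\|_0 \tag{1}$$

for a given dictionary $D\in\mathbb R^{d\times n}$ and weight $\lambda>0$. A code $z$ is judged by its objective gap, $\operatorname{gap}_x(z)=L_x(z)-\min L_x$.

Yang et al. (2017) give two ways of accelerating proximal gradient descent for (1) when $\|x\|\le1$. PGD-RMA projects onto a low-dimensional subspace computed from $D$, and its error bound involves the trailing singular values of $D$. PGD-RDR applies a random matrix with $m$ rows, and its error bound involves $\|D\|_F/\sqrt m$. Both reduced problems use $x$ only through a few linear measurements. Many other measurements are possible, including hashing, importance sampling and multiscale schemes tailored to $D$. Can one of these do much better on some dictionary?

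The sharp bounds known to us concern a worst-case dictionary or a particular one. Mai et al. (2023) show that oblivious sketches for $k$-sparse regression with relative error $\varepsilon$ need $\Theta(k\log(n/k)/\varepsilon^2)$ rows in the worst case, and that the identity dictionary, studied by Price and Woodruff (2011), is strictly easier. Epperly and Webber (2026) identify a minimax optimal embedding for unpenalized sketch-and-solve. Pilanci and Wainwright (2015) and Yang and Li (2023) give upper bounds for constrained and regularized least squares. In approximation theory, Gaussian measurements go back to Mathé (1991) and lower bounds for randomized methods to Heinrich (1992); Kunsch and Wnuk (2026) give sharp nonadaptive bounds between $\ell^p$ spaces. These results do not identify a near-optimal form of sketch for an arbitrary given dictionary.

We identify such a form. Call a sketch *hybrid* if it records the projection of $x$ onto a fixed subspace and a Gaussian sketch of the remainder. Let $m^*(R,\varepsilon)$ be the fewest rows with which a nonadaptive linear sketch achieves expected gap $\varepsilon$ on the ball of radius $R$. Define $m_{\rm hyb}(R,\varepsilon)$ in the same way for hybrid sketches. Theorem 1 shows that for every $D$, $\lambda$ and $\varepsilon\le1/2$,

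$$m^*(1.1,\varepsilon)\ \ge\ \frac{c\,m_{\rm hyb}(1,C\varepsilon)}{\log^2(1/\varepsilon)}-\log(1/\varepsilon). \tag{2}$$

The constants are absolute. Nothing is assumed about $n$, $d$ or the singular values of $D$, and $1.1$ can be replaced by any number above $1$ at the cost of changing $c$. Theorem 2 shows that, with additional rows, simply minimizing the hybrid reduced objective works with probability $0.99$. Theorem 3 shows that the squared logarithm in (2) is necessary, up to a factor $(\log\log\frac1\varepsilon)^2$.

Hiding a signal in Gaussian noise and bounding the information in its sketch is the method of Price and Woodruff (2011). Pilanci and Wainwright (2016) prove a lower bound assuming that the averaged information matrix of the sketch is bounded. Our first step constructs, for any sketch, a noise that enforces such a bound outside a small subspace. It is similar in spirit to the rescaling of Forster (2002). Our second step applies the sketch repeatedly to its own posterior mean, which contracts geometrically. The other tools are known: the information bound for selection bias (Russo and Zou, 2016), random codebooks (as in Harsha et al., 2010), and offset complexities (Liang et al., 2015).

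### Notations

$\|\cdot\|$ is the Euclidean or spectral norm, and $|W|_p=(\mathbb E\|W\|^p)^{1/p}$ for a random vector $W$. For an orthogonal projector $P$ we write $P^\perp=I-P$. The vector $g$ is standard Gaussian, KL is relative entropy, and $I(\cdot\,;\cdot)$ is mutual information. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2 Simulating an Arbitrary Linear Sketch by a Hybrid Sketch

We first describe an algorithm that turns any sketch into a hybrid one, and then bound its gap. All proofs are in Section 5.

### 2.1 Algorithm

**Definition 1** (*Sketching scheme*). A scheme with $m$ rows consists of a random matrix $A\in\mathbb R^{m\times d}$ and a measurable, possibly randomized decoder that maps $(A,Ax)$ to a code $z$. The law of $A$ and the decoder may depend on $D$ and $\lambda$, but not on $x$. The scheme is *$(R,\varepsilon)$-accurate* if $\mathbb E\operatorname{gap}_x(z)\le\varepsilon$ for every fixed $x$ with $\|x\|\le R$.

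**Definition 2** (*Hybrid scheme*). A $(k,M)$-hybrid scheme observes $Px$, $T$ and $TP^\perp x$. Here $P$ is a deterministic orthogonal projector of rank at most $k$, and $T\in\mathbb R^{M\times d}$ has independent $\mathcal N(0,1/M)$ entries. It counts as $k+M$ rows, and its decoder is arbitrary.

These observations determine the reduced objective

$$\bar L_x(z)=\|P(x-Dz)\|^2+\|TP^\perp(x-Dz)\|^2+\lambda\|z\|_0. \tag{3}$$

With $P=0$, this is the objective of PGD-RDR. Without the middle term it is, up to an additive constant, the objective of PGD-RMA for the projector $P$.

For the rest of this section, fix $0<\varepsilon\le1/2$, $0<\rho\le1$, and a $(1+\rho,\varepsilon)$-accurate scheme with $m$ rows, called the *given scheme*. Put

$$Z=\{z:\ \|Dz\|\le4,\ \lambda\|z\|_0\le4\}.$$

If $\|x\|\le2$ and $z\notin Z$, then $L_x(z)>4\ge L_x(0)$. Replacing such outputs by $0$, we assume that the given decoder always outputs a code in $Z$.

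Let $p=\lceil\log_2(1/\varepsilon)\rceil+6$, take any $\nu\ge64(m+p)/\rho^2$, and set

$$\sigma=\frac\rho{36},\qquad \eta=\frac{\sigma^2}{4p^2},\qquad \delta=\frac{(\rho\varepsilon/8)^2}{d+p},\qquad s=\frac{\sigma}{7p\sqrt{2\nu}}. \tag{4}$$

For $\Sigma\succ0$, define $J_A(\Sigma)=A^\top(A\Sigma A^\top)^\dagger A$. This matrix measures how well $A$ detects a shift $v$ under noise of covariance $\Sigma$:

$$\mathrm{KL}\big(\mathcal N(Av,A\Sigma A^\top)\,\big\|\,\mathcal N(0,A\Sigma A^\top)\big)=\tfrac12v^\top J_A(\Sigma)v. \tag{5}$$

**Lemma 1** (*Masking noise*). There are matrices $\Gamma\succeq0$ and $B\succeq\nu I$, and an orthogonal projector $P$ of rank at most $m/\eta$, such that

$$\mathbb EJ_A(\Gamma+\delta I)\preceq B,\qquad \Gamma\preceq\eta B^{-1},\qquad \operatorname{tr}\Gamma\le m/\nu,\qquad P^\perp BP^\perp\preceq2\nu I.$$

Fix these objects. Below, $h\sim\mathcal N(0,\Gamma)$ and $h'\sim\mathcal N(0,\delta I)$ are independent of each other and of $A$.

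> **Algorithm 1** (Hybrid sketch with a candidate list)
>
> **Input:** $Px$, $T$ and $TP^\perp x$.
>
> 1. Run the given scheme $\lceil4pe^{2\nu}\rceil$ times on the artificial signal $Px+h+h'$, with fresh $A,h,h'$ and decoder randomness each time. Let $N$ be the set of outputs.
> 2. Find a minimizer $\bar z$ of (3) over $N$.
>
> **Output:** $\bar z$.

### 2.2 Theoretical Analysis

Define

$$u_z(x)=\|x\|^2-L_x(z)=2\langle x,Dz\rangle-\|Dz\|^2-\lambda\|z\|_0,\qquad F(x)=\sup_{z\in Z}u_z(x).$$

Each $u_z$ is affine, and $F$ is convex and $8$-Lipschitz. For $\|x\|\le2$ we have $\operatorname{gap}_x(z)=F(x)-u_z(x)$. For $\|x\|\le1$ and $z\in Z$ we have $\operatorname{gap}_x(z)\le29$.

The main step shows that an accurate scheme can exist only if $F$ responds weakly to a large class of random perturbations.

**Definition 3** (*Admissible vector*). A random vector $Y\in\mathbb R^d$ is admissible if $|Y|_p\le3\sqrt\nu$ and $\mathbb Ee^{\langle v,Y\rangle}\le e^{\|v\|^2/2}$ for all $v$.

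Admissible vectors have mean zero. By Jensen's inequality, their conditional expectations are admissible.

**Lemma 2** (*Accuracy forces flatness*). For $\|x\|\le1$ and admissible $Y$,

$$\mathbb EF(x+\sigma B^{-1/2}Y)-F(x)\le7p\varepsilon.$$

The next three lemmas show that the list contains a good code and that (3) finds one.

**Lemma 3** (*The list contains a good code*). Let $\|x\|\le1$. With probability at least $1-\varepsilon/64$, the set $N$ in Algorithm 1 contains a code with gap at most $26\varepsilon$.

**Lemma 4** (*Offset Gaussian complexity*). For $\|x\|\le1$ and nonempty $N\subseteq Z$, put

$$\mathcal G_x(N)=\mathbb E\sup_{z\in N}\big[2s\langle g,P^\perp Dz\rangle-\operatorname{gap}_x(z)\big].$$

If $\log|N|\le3\nu$, then $\mathcal G_x(N)\le\varepsilon$.

**Lemma 5** (*Solving the reduced problem*). Let $\|x\|\le1$ and $M\ge C/s^2$. Let $N\subseteq Z$ be a fixed set with $\mathcal G_x(N)\le12\varepsilon$, containing a code $z_0$ with gap at most $26\varepsilon$. For each $y\ge1$, with probability at least $1-Ce^{-2y}$, every $z\in N$ with $\bar L_x(z)\le\bar L_x(z_0)$ has gap less than $160\varepsilon e^y$.

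**Theorem 1** (*Hybrid sketches are nearly optimal for every dictionary*). Let $0<\varepsilon\le1/2$, $0<\rho\le1$ and $p=\lceil\log_2(1/\varepsilon)\rceil+6$. Suppose that $(D,\lambda)$ admits a $(1+\rho,\varepsilon)$-accurate scheme with $m$ rows. Then Algorithm 1 with $\nu=64(m+p)/\rho^2$ uses a projector of rank at most $C\rho^{-2}mp^2$, and it is $(1,C\varepsilon)$-accurate whenever

$$M\ge C\rho^{-4}(m+p)\,p^2.$$

The list can be dropped at the price of a term logarithmic in $n$.

**Theorem 2** (*Global minimizers of the reduced problem*). Under the hypotheses of Theorem 1, there is a projector $P$ of rank at most $C\rho^{-2}mp^2$ with the following property. If

$$M\ge C\rho^{-4}\big(m+p+\lambda^{-1}\log(n/\varepsilon)\big)\,p^2,$$

then for each $\|x\|\le1$, with probability at least $0.99$, every minimizer of (3) over $\mathbb R^n$ has gap at most $C\varepsilon$.

**Remark 1.** The proof of Theorem 1 uses only that the penalty is nonnegative and vanishes at $0$. It therefore also covers the $\ell^1$ penalty, the capped-$\ell^1$ penalty and a cardinality constraint.

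### Assumptions for Our Analysis

The given scheme must be nonadaptive and accurate in expectation on a slightly larger ball. The extra radius leaves room for the masking noise. By rescaling, it suffices to have a $(1,\varepsilon/4)$-accurate scheme for the weight $\lambda/(1+\rho)^2$. Under a cardinality constraint the problem is homogeneous, so the extra radius costs only a constant factor in $\varepsilon$.

We bound the objective gap, whereas Yang et al. (2017) bound the distance to a global minimizer $z^*$. That distance is unstable when two supports nearly tie. When $z$ and $z^*$ have the same support, the gap equals $\|D(z-z^*)\|^2$.

Finally, $P$ comes from an existence argument and need not be the projector computed by PGD-RMA. We claim no efficient method for finding $P$ or minimizing (3). This does not weaken (2) as a lower bound on $m^*$.

## 3 A Dictionary That Forces the Squared Logarithm

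We now construct dictionaries on which a multiscale sketch beats every hybrid sketch by almost the full factor in Theorem 1. The atoms are paths in a tree. A hybrid sketch loses the same amount at every level of the tree, while a sketch that measures the energy of subtrees loses that amount only a bounded number of times.

### 3.1 Algorithm

Let $H$ be a large integer, and put

$$b_j=H^{j+1},\qquad \beta_j=b_1+\dots+b_j\le2b_j,\qquad w_j=\frac{H}{10\sqrt{b_j}},\qquad m_0=H^{3H},\qquad \theta_j=\frac{b_{j+1}}{m_0}.$$

Take a rooted tree of depth $H$ in which each node at level $j-1$ has $2^{b_j}$ children. Level $j$ then has $2^{\beta_j}$ nodes. The signal space has a basis vector $e_0$, a basis vector $e_v$ for each non-root node $v$, and $2^{H^2}$ further *spare* coordinates. Each leaf $\omega$, with path $\omega_1,\dots,\omega_H$, gives the unit atom

$$D^\omega=\alpha e_0+\sum_{j=1}^Hw_je_{\omega_j},\qquad \alpha=\Big(1-\sum_{j=1}^Hw_j^2\Big)^{1/2}\ge0.99. \tag{6}$$

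We take $\lambda=2/3$. The first step below is a block heavy hitters sketch (Charikar et al., 2004; Andoni et al., 2008).

> **Algorithm 2** (Multiscale sketch for the dictionary (6))
>
> 1. For each level $1\le j\le H$, repeat the following $\lceil Cb_j\rceil$ times independently. Hash the level-$j$ nodes independently and uniformly into $\lceil160/\theta_j\rceil$ buckets. For each bucket, take $80$ standard Gaussian measurements of the part of $x$ on the subtrees rooted at its nodes, and average their squares.
> 2. *Mark* a level-$j$ node if the median of the averages of its buckets is at least $\theta_j/2$.
> 3. Measure $T_0x$, where $T_0$ is an independent $m_0\times d$ matrix with $\mathcal N(0,1/m_0)$ entries. Put $\tilde x=T_0^\top T_0x$.
> 4. For each leaf $\omega$, let $j(\omega)$ be the first unmarked level on its path, or $H$ if there is none. Let $\hat c_\omega$ be $\alpha\tilde x_0+\sum_{j\le j(\omega)}w_j\tilde x_{\omega_j}$, clipped to $[-2,2]$.
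>
> **Output:** for a leaf maximizing $|\hat c_\omega|$, the code with the single coefficient $\hat c_\omega$ on $D^\omega$ if $\hat c_\omega^2>\lambda$, and $0$ otherwise.

All measurements in Steps 1 and 3 are chosen in advance, so this scheme is nonadaptive.

### 3.2 Theoretical Analysis

**Theorem 3** (*The squared logarithm is necessary*). For all sufficiently large $H$, the dictionary (6) with $\lambda=2/3$ has the following properties, for some $m=\Theta(H^{3H})$ and $\varepsilon=\Theta(H^{1-3H/2})$.

1. Algorithm 2 has at most $m$ rows and is $(1.1,\varepsilon)$-accurate.
2. If $k\le2^{H^2/2}$ and $m\le M\le mH^2$, then every $(k,M)$-hybrid scheme has expected gap at least $c\,\varepsilon H\sqrt{m/M}$ on some signal with $\|x\|\le1$.

Consequently, for each fixed $K\ge1$ and all sufficiently large $H$,

$$m_{\rm hyb}(1,K\varepsilon)\ \ge\ \frac c{K^2}\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^2m.$$

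**Remark 2.** Here $m\ge m^*(1.1,\varepsilon)$ and $m\gg\log(1/\varepsilon)$. Thus the exponent $2$ in (2) cannot be lowered, whatever decoder the hybrid scheme uses. Part 2 holds even when the rank of $P$ is superpolynomial in $m$.

## 4 Conclusions

Allow a constant factor in the expected gap and a slightly smaller signal ball. Then, on every dictionary, a nonadaptive linear sketch with $m\ge\log(1/\varepsilon)$ rows can be replaced by a fixed projection and a Gaussian sketch with $O(m\log^2(1/\varepsilon))$ rows in total. The tree dictionaries show that this overhead is tight up to $(\log\log\frac1\varepsilon)^2$. We leave open that last factor and the efficient computation of a good projector from $D$.

## References

A. Andoni, K. Do Ba and P. Indyk. Block heavy hitters. MIT CSAIL technical report, 2008.

E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 36, 2008.

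M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312, 2004.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 56, 2010.

S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. *Journal of Complexity*, 8, 1992.

R. Kunsch and M. Wnuk. Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors. arXiv:2608.00148, 2026.

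T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017. Numbering as in arXiv:1603.00897.

T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn and D. Woodruff. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

P. Mathé. Random approximation of Sobolev embeddings. *Journal of Complexity*, 7, 1991.

M. Pilanci and M. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61, 2015.

M. Pilanci and M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

E. Price and D. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. *FOCS*, 2011.

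D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

Y. Yang, J. Feng, N. Jojic, J. Yang and T. Huang. On the suboptimality of proximal gradient descent for $\ell^0$ sparse approximation. arXiv:1709.01230, 2017.

Y. Yang and P. Li. Sketching for convex and nonconvex regularized least squares with sharp guarantees. arXiv:2311.01806, 2023.

## 5 Proofs

Besides Gaussian concentration and Bernstein's inequality, we use three standard facts.

**(F1)** If $W\sim\mathcal N(0,\Sigma)$ and $p\ge2$, then $|W|_p^2\le\operatorname{tr}\Sigma+p\|\Sigma\|$. Indeed, integration by parts gives $\mathbb E\|W\|^p\le(\operatorname{tr}\Sigma+(p-2)\|\Sigma\|)\,\mathbb E\|W\|^{p-2}$, and Hölder's inequality finishes the argument.

**(F2)** Suppose $\mathbb Ee^{\langle v,Y\rangle}\le e^{t^2\|v\|^2/2}$ for all $v$. Then the mean of any law $Q$ has squared norm at most $2t^2\,\mathrm{KL}(Q\,\|\operatorname{law}Y)$. This is the Donsker–Varadhan inequality for linear functions. In particular, $\mathbb E\|\mathbb E[Y\mid O]\|^2\le2t^2I(Y;O)$ for any random variable $O$.

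**(F3)** (Liaw et al., 2017, Theorem 1.4.) For bounded $K\subset\mathbb R^d$, let $w(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$ and $\operatorname{rad}K=\sup_{v\in K}\|v\|$. For $T$ as in Definition 2 and $a\ge1$, with probability at least $1-e^{-a^2}$,

$$\sup_{v\in K}\big|\|Tv\|-\|v\|\big|\le C\,\frac{w(K)+a\operatorname{rad}K}{\sqrt M}.$$

### 5.1 Proof of Lemma 1

The matrix $\Sigma^{1/2}J_A(\Sigma)\Sigma^{1/2}$ is an orthogonal projector of rank at most $m$. Hence $J_A(\Sigma)\preceq\Sigma^{-1}$ and $\operatorname{tr}(\Sigma J_A(\Sigma))\le m$. Replacing $A$ by a basis of its row space leaves $J_A$ unchanged, so $J_A(\Sigma)$ is continuous in $\Sigma\succ0$. By dominated convergence, $\mathbb EJ_A(\Gamma+\delta I)$ is continuous in $\Gamma\succeq0$.

Define the continuous function

$$f(t)=\begin{cases}0,&0\le t\le\nu,\\ (\eta/t)\min\{1,\ t/\nu-1\},&t>\nu.\end{cases}$$

It satisfies $0\le f(t)\le\eta/\max\{t,\nu\}$. Applying $f$ to eigenvalues, we obtain a continuous map $\Gamma\mapsto f(\mathbb EJ_A(\Gamma+\delta I))$ from the compact convex set $\{0\preceq\Gamma\preceq(\eta/\nu)I\}$ to itself. Brouwer's theorem gives a fixed point $\Gamma$.

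Let $J=\mathbb EJ_A(\Gamma+\delta I)$ have eigenvalues $t_i$. Then $\Gamma=f(J)$, and

$$\sum_it_if(t_i)=\operatorname{tr}(\Gamma J)\le\operatorname{tr}((\Gamma+\delta I)J)\le m. \tag{7}$$

Let $B$ have the eigenvectors of $J$ and the eigenvalues $\max\{t_i,\nu\}$. Let $P$ project onto the eigenvectors with $t_i>2\nu$. The matrix inequalities in the lemma hold eigenvalue by eigenvalue.

Each $t_i>2\nu$ contributes $\eta$ to (7), so $\operatorname{rank}P\le m/\eta$. Since $f(t_i)>0$ implies $t_i>\nu$, (7) also gives $\operatorname{tr}\Gamma\le m/\nu$. ∎

### 5.2 Proof of Lemma 2

Fix $\|x\|\le1$. Write $\Phi(Y)=\mathbb EF(x+\sigma B^{-1/2}Y)-F(x)$, and let $\Psi$ be its supremum over admissible $Y$. By convexity, $\Phi(Y)\ge0$ whenever $\mathbb EY=0$. Since $F$ is Lipschitz, $\Psi$ is finite. We will bound $\Psi$ in terms of itself.

*Step 1: random signals.* Let $X=x+W$, where $|W|_p\le\rho/2$ and $W$ is independent of the randomness of the given scheme. Let $z$ be the output of the scheme on $X$. We claim that

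$$\mathbb EF(X)\le\mathbb Eu_z(X)+2\varepsilon. \tag{8}$$

By accuracy, the event $\|W\|\le\rho$ contributes at most $\varepsilon$ to $\mathbb E[F(X)-u_z(X)]$. On its complement, since $z\in Z$,

$$F(X)-u_z(X)\le16\|X\|+20\le52(\|W\|/\rho)^p.$$

The complement therefore contributes at most $52\cdot2^{-p}\le\varepsilon$.

*Step 2: the visible part of the noise.* By (F1), Lemma 1 and (4),

$$|h|_p\le\sqrt{(m+p)/\nu}\le\rho/8,\qquad |h'|_p\le\rho\varepsilon/8. \tag{9}$$

Let $\zeta=\mathbb E[h\mid A,A(h+h')]$. Given $A$, this is a centered Gaussian vector whose covariance has rank at most $m$ and is dominated by $\Gamma$.

Since $\Gamma\preceq\eta B^{-1}$, the vector $(2p/\sigma)B^{1/2}\zeta$ has conditional covariance at most $I$, with trace at most $m$. It is therefore admissible, by (F1). So $\mathbb EF(x+2p\zeta)-F(x)\le\Psi$, and convexity gives

$$\mathbb EF(x+a\zeta)-F(x)\le\frac{a\Psi}{2p}\qquad(0\le a\le2p). \tag{10}$$

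*Step 3: passing to the posterior mean costs little.* Suppose that $Y/t$ is admissible for some $1\le t\le3$. Take $A,h,h'$ independent of $Y$, and put

$$\Delta=\sigma B^{-1/2}Y,\qquad X=x+\Delta+h+h',\qquad O=(A,AX).$$

A hat denotes conditional expectation given $O$.

We have $|\Delta|_p\le9\sigma=\rho/4$, so (8) applies by (9). The output $z$ depends only on $O$ and independent randomness, and $u_z$ is affine. Hence $\mathbb Eu_z(X)=\mathbb Eu_z(\hat X)\le\mathbb EF(\hat X)$. Using Jensen's inequality, then (8), then $8\,\mathbb E\|\hat h'\|\le\varepsilon$, we get

$$\mathbb EF(x+\Delta)\le\mathbb EF(X)\le\mathbb EF(\hat X)+2\varepsilon\le\mathbb EF(x+\hat\Delta+\hat h)+3\varepsilon.$$

Put $Y^+=\hat Y/(1-1/p)$. Then

$$x+\hat\Delta+\hat h=\Big(1-\frac1p\Big)\big(x+\sigma B^{-1/2}Y^+\big)+\frac1p\big(x+p\hat h\big).$$

By independence, $\zeta=\mathbb E[h\mid A,A(h+h'),Y]$. The observation $O$ is a function of these conditioning variables, so $\hat h=\mathbb E[\zeta\mid O]$. Jensen's inequality and (10) now give $\mathbb EF(x+p\hat h)-F(x)\le\Psi/2$. By convexity and $\Phi(Y^+)\ge0$,

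$$\Phi(Y)\le\Phi(Y^+)+\frac{\Psi}{2p}+3\varepsilon. \tag{11}$$

*Step 4: the posterior mean contracts.* Mutual information is at most the average divergence to any fixed reference law. Take the law of $(A,A(x+h+h'))$ as the reference. By (5), Lemma 1 and the independence of $A$ and $Y$,

$$I(Y;O)\le\tfrac12\mathbb E[\Delta^\top B\Delta]=\tfrac12\sigma^2\,\mathbb E\|Y\|^2.$$

By (F2), $|\hat Y|_2\le t\sigma|Y|_2$. Since $t\le3$, $\sigma\le1/36$ and $p\ge7$, it follows that

$$|Y^+|_2\le\tfrac12|Y|_2. \tag{12}$$

*Step 5: iteration.* Start from an admissible $Y_0$ and put $Y_{i+1}=Y_i^+$, using fresh $A,h,h'$ each time. Then $(1-1/p)^iY_i$ is admissible. As $(1-1/p)^{-p}\le3$, Steps 3 and 4 apply for all $i<p$.

By (12), $|Y_p|_2\le3\sqrt\nu\,2^{-p}$, so $\Phi(Y_p)\le24\sigma2^{-p}\le\varepsilon$. Summing (11) gives

$$\Phi(Y_0)\le(3p+1)\varepsilon+\Psi/2.$$

Taking the supremum over $Y_0$ yields $\Psi\le(6p+2)\varepsilon\le7p\varepsilon$. ∎

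### 5.3 Proof of Lemma 3

First let $z$ be the output of the given scheme on $x+h+h'$. Put $G=\mathbb E\operatorname{gap}_x(z)$ and $U=2\,\mathbb E\langle Dz,h\rangle$. The code $z$ depends only on $(A,A(h+h'))$ and independent randomness, so also $U=2\,\mathbb E\langle Dz,\zeta\rangle$.

By (9), (8) and Jensen's inequality,

$$F(x)-G+U+\varepsilon\ \ge\ \mathbb Eu_z(x+h+h')\ \ge\ F(x)-2\varepsilon.$$

Thus $G\le U+3\varepsilon$. On the other hand, (10) and Lemma 2 give

$$F(x)-G+2U=\mathbb Eu_z(x+2\zeta)\le\mathbb EF(x+2\zeta)\le F(x)+7\varepsilon.$$

Together these imply $G\le13\varepsilon$. So the gap is at most $26\varepsilon$ with probability at least $1/2$.

Now run the scheme on $Px+h+h'$ instead, and let $\pi$ be the probability that its output satisfies $\operatorname{gap}_x\le26\varepsilon$. By (5) and Lemma 1, the divergence between the two laws of the observation is at most $\frac12x^\top P^\perp BP^\perp x\le\nu$. Data processing gives

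$$\tfrac12\log(1/\pi)-\log2\le\nu,$$

so $\pi\ge e^{-2\nu}/4$. All runs in Algorithm 1 therefore fail with probability at most $e^{-p}\le\varepsilon/64$. ∎

### 5.4 Proof of Lemma 4

Let $\hat z$ maximize $u_z(x+sP^\perp g)$ over $N$, breaking ties in a fixed order. Then

$$\mathcal G_x(N)=\mathbb Eu_{\hat z}(x+sP^\perp g)-F(x).$$

By Lemma 1, the Gaussian vector $Y'=(2\nu)^{-1/2}B^{1/2}P^\perp g$ has covariance at most $I$. Put $Y=\mathbb E[Y'\mid\hat z]$.

If the event $\hat z=z$ has probability $\pi_z>0$, then (F2) gives $\|Y\|^2\le2\log(1/\pi_z)$ on that event. Hence $\mathbb Ee^{\|Y\|^2/2}\le|N|$. By Markov's inequality, $\|Y\|^2/2$ is stochastically dominated by $\log|N|$ plus a standard exponential variable. It follows that $|Y|_p^2\le2\log|N|+p\le9\nu$, so $Y$ is admissible.

Since $u_z$ is affine,

$$\mathbb Eu_{\hat z}(x+sP^\perp g)=\mathbb Eu_{\hat z}\Big(x+\frac{\sigma B^{-1/2}Y}{7p}\Big)\le\mathbb EF\Big(x+\frac{\sigma B^{-1/2}Y}{7p}\Big).$$

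By convexity and Lemma 2, the right side is at most $F(x)+\varepsilon$. ∎

### 5.5 Proof of Lemma 5

Put $t=160\varepsilon e^y$. If $y>p$, then $t>29$ and there is nothing to prove. So assume $y\le p$, which implies $y\le M$. Define

$$v_z=P^\perp D(z-z_0),\qquad r=P^\perp(x-Dz_0),$$

so that $\|v_z\|\le8$ and $\|r\|\le5$. Let

$$K=\{0\}\cup\{v_z/\operatorname{gap}_x(z):\ z\in N,\ \operatorname{gap}_x(z)\ge t\}.$$

*Size of $K$.* The variable

$$\Xi=26\varepsilon+\sup_{z\in N}\big[2s\langle g,v_z\rangle-\operatorname{gap}_x(z)\big]$$

is nonnegative, as the choice $z=z_0$ shows. Its mean is $26\varepsilon+\mathcal G_x(N)\le40\varepsilon$. Every $v\in K$ satisfies $2s\langle g,v\rangle\le1+\Xi/t$. Therefore $w(K)\le1/s$, and for each $v\in K$,

$$\Pr[s\langle g,v\rangle\ge1]\le\Pr[\Xi\ge t]\le e^{-y}/4.$$

A standard normal variable exceeds $a\ge0$ with probability at least $e^{-a^2}/4$. Hence $\operatorname{rad}K\le1/(s\sqrt y)$.

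*Deviations of $T$.* We claim that with probability at least $1-Ce^{-2y}$,

$$\sup_{v\in K}\big|\|Tv\|-\|v\|\big|\le\kappa,\qquad \sup_{v\in K}\big[\langle Tr,Tv\rangle-\langle r,v\rangle\big]\le\kappa,\qquad \kappa=\frac{C}{s\sqrt M}. \tag{13}$$

The first bound is (F3) with $a=\sqrt{2y}$. For the second, assume $r\ne0$ and put $\bar r=r/\|r\|$. Given $T\bar r$, the process $\langle T\bar r,Tv\rangle-\langle\bar r,v\rangle$ has the law of

$$(\|T\bar r\|^2-1)\langle\bar r,v\rangle+M^{-1/2}\|T\bar r\|\,\langle g,(I-\bar r\bar r^\top)v\rangle.$$

Bernstein's inequality gives $|\|T\bar r\|^2-1|\le C\sqrt{y/M}$, except with probability $2e^{-2y}$. Projection does not increase Gaussian width. So Gaussian concentration bounds the supremum of the last inner product by $w(K)+2\sqrt y\operatorname{rad}K\le3/s$, except with probability $e^{-2y}$. This proves (13).

*Comparison of objectives.* Choose the constant in $M\ge C/s^2$ so that $\kappa\le1/36$. Expanding (3),

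$$\bar L_x(z)-\bar L_x(z_0)=L_x(z)-L_x(z_0)+\big(\|Tv_z\|^2-\|v_z\|^2\big)-2\big(\langle Tr,Tv_z\rangle-\langle r,v_z\rangle\big).$$

Also $\|Tv_z\|^2-\|v_z\|^2\ge2\|v_z\|(\|Tv_z\|-\|v_z\|)$. On the event (13), every $z\in N$ with gap at least $t$ therefore satisfies

$$\bar L_x(z)-\bar L_x(z_0)\ge(1-18\kappa)\operatorname{gap}_x(z)-26\varepsilon\ge t/2-26\varepsilon>0.$$

This is the assertion of the lemma. ∎

### 5.6 Proof of Theorem 1

By (4), $m/\eta=C\rho^{-2}mp^2$ and $1/s^2=C\rho^{-4}(m+p)p^2$. The list $N$ is independent of $T$, and $\log|N|\le3\nu$ because $\nu\ge64p$.

Condition on a list that contains a code with gap at most $26\varepsilon$. Lemmas 4 and 5 give

$$\Pr[\operatorname{gap}_x(\bar z)\ge160\varepsilon e^y]\le Ce^{-2y}\qquad(y\ge1).$$

Integrating this tail bounds the conditional expected gap by $C\varepsilon$. By Lemma 3, all other lists contribute at most $29\varepsilon/64$. ∎

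### 5.7 Proof of Theorem 2

Let $q=\lfloor4/\lambda\rfloor$ and take $\nu=64(m+p)/\rho^2+q\log(18n/\varepsilon)$. The rank bound in Lemma 1 does not depend on $\nu$, and the assumed bound on $M$ gives $M\ge C/s^2$.

There are at most $(2n)^q$ supports $S$ of size at most $q$. Let $\Pi_S$ project onto the span of the atoms in $S$. In each such span, take an $\varepsilon$-net of the ball of radius $4$ with at most $(9/\varepsilon)^q$ points, and represent its points by codes supported in $S$. The resulting set $N_0\subseteq Z$ has $\log|N_0|\le\nu$.

For each $z\in Z$ there is $z'\in N_0$ with $\operatorname{supp}z'\subseteq\operatorname{supp}z$ and $\|D(z-z')\|\le\varepsilon$. In particular, $\operatorname{gap}_x(z')\le\operatorname{gap}_x(z)+10\varepsilon$. Gaussian concentration gives

$$\mathbb E\max_S\|\Pi_SP^\perp g\|\le\sqrt q+\sqrt{2q\log(2n)}\le3\sqrt\nu.$$

By Lemma 4,

$$\mathcal G_x(Z)\le\mathcal G_x(N_0)+10\varepsilon+6s\varepsilon\sqrt\nu\le12\varepsilon.$$

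Apply Lemma 5 with $N=Z$, with $z_0$ a minimizer of (1), and with $y$ a large constant. With probability at least $0.995$, every minimizer of (3) that lies in $Z$ has gap at most $C\varepsilon$.

It remains to show that all minimizers lie in $Z$. The unit vectors in the spaces $P^\perp(\mathbb Rx+\operatorname{range}\Pi_S)$ together have Gaussian width at most $C\sqrt\nu$. By (F3), with probability at least $0.995$, the matrix $T$ preserves all their lengths within $1\pm0.1$.

On this event, any minimizer $\bar z$ has $\bar L_x(\bar z)\le\bar L_x(0)\le1.21$. So $\lambda\|\bar z\|_0\le1.21$, and $\bar z$ has at most $q$ nonzero entries. Length preservation then gives $\|x-D\bar z\|\le1.1/0.9$. Hence $\bar z\in Z$. ∎

### 5.8 Proof of Theorem 3

Write $c_\omega=\langle x,D^\omega\rangle$. A code with at least two atoms has $L_x\ge4/3>1.1^2$. Hence for $\|x\|\le1.1$,

$$\min L_x=\|x\|^2-\big(\max_\omega c_\omega^2-\lambda\big)_+. \tag{14}$$

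**Part 1.** Level $j$ uses $O(b_j/\theta_j)=O(m_0/H)$ rows. The total is thus at most some $m=\Theta(m_0)$, and we take $m\ge m_0$.

*The marks.* Let $\mu(v)$ be the sum of $x_u^2$ over $v$ and its descendants. On each level these numbers sum to at most $2$.

Consider one repetition and a level-$j$ node $v$. By Markov's inequality, the other nodes in its bucket have total mass at most $\theta_j/8$ with probability at least $0.9$. By Chebyshev's inequality, $\chi^2_{80}/80\in[1/2,3/2]$ with probability at least $0.9$. So with probability at least $0.8$, the average of its bucket lies in

$$\big[\mu(v)/2,\ \ 3\mu(v)/2+3\theta_j/16\big].$$

By Hoeffding's inequality and a union bound over at most $2^{2b_j}$ nodes, all medians on level $j$ lie in their intervals, except with probability $e^{-b_j}$.

When this holds on all levels, unmarked nodes have $\mu(v)<\theta_j$ and marked nodes have $\mu(v)\ge\theta_j/5$. The number of marked nodes is then at most $\sum_j10/\theta_j\le m_0\le e^{b_1}$.

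*The coordinate estimates.* For each coordinate $u$ and $1\le t\le m_0$, Bernstein's inequality gives

$$\Pr\big[|\tilde x_u-x_u|>C\sqrt{t/m_0}\,\big]\le2e^{-t}.$$

Use this with $t=3b_j$ for all nodes on level $j$. Use it also with $t=2b_1$ for coordinate $0$ and for the marked nodes, which are independent of $T_0$. All the events above hold together, except with probability $CHe^{-H^2}$.

*The error on a path.* On these events, the error of $\hat c_\omega$ has three parts.

- Coordinate $0$ and the marked nodes contribute at most $C(\alpha+\sum_jw_j)\sqrt{b_1/m_0}\le CH/\sqrt{m_0}$.
- The first unmarked node, at level $j$, contributes at most $Cw_j\sqrt{b_j/m_0}\le CH/\sqrt{m_0}$.
- The omitted nodes lie in its subtree. By Cauchy–Schwarz, they contribute at most $(\theta_j\sum_{i>j}w_i^2)^{1/2}\le H/\sqrt{m_0}$.

Clipping does not increase the error. So $E=\max_\omega|\hat c_\omega-c_\omega|$ is at most $CH/\sqrt{m_0}$ on these events, and $E\le4$ always.

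Let $V=(\max_\omega\hat c_\omega^2-\lambda)_+$. The output has $L_x\le\|x\|^2-V+4E$, while (14) gives $\min L_x\ge\|x\|^2-V-4E$. The gap is therefore at most $8E$. Its expectation is at most $\varepsilon:=CH/\sqrt{m_0}$.

**Part 2.** Fix $P$, $M$ and a decoder. We hide a path and bound the chance of finding it by a second moment computation, as Arias-Castro et al. (2008) do for detecting a path in a tree. All $o(1)$ terms refer to $H\to\infty$, uniformly in these choices. Note that $\log M=O(H\log H)$.

*The signal.* For a leaf $\omega$, put

$$\Delta_\omega=\frac1{20}\sum_{j=1}^H\sqrt{\frac{b_j}M}\,e_{\omega_j},\qquad a_\omega=P^\perp\Delta_\omega,\qquad \gamma=\langle\Delta_\omega,D^\omega\rangle=\frac{H^2}{200\sqrt M}.$$

Since $M\ge H^{3H}$ and $\beta_H\le2H^{H+1}$, we have $M\|\Delta_\omega\|^4=o(1)$.

Call $\omega$ *good* if $\|P\Delta_\omega\|\le M^{-1/2}$. For a uniformly random leaf,

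$$\mathbb E\|Pe_{\omega_j}\|^2\le k2^{-\beta_j}\le2^{-H^2/2}.$$

Thus $\mathbb E\|P\Delta_\omega\|\le H2^{-H^2/4}$, and the leaf is good with probability $1-o(1)$.

Choose a subspace $\mathcal E$ of dimension $16M$ inside both $\ker P$ and the span of the spare coordinates. This is possible because $2^{H^2}-k\ge16M$. Let $\xi$ be an independent centered Gaussian vector in $\mathcal E$, with variance $1/(160M)$ in each direction. Take

$$x=0.9e_0+a_\omega+\xi,\qquad\omega\text{ uniform}.$$

Both $e_0$ and $a_\omega$ are orthogonal to $\mathcal E$. So $\|x\|^2\to0.91$ in probability.

*The observation.* The vector $Px=0.9Pe_0$ is constant. Put $G=\sqrt M\,T$. After subtracting a known vector, the decoder sees $G$ and $Ga_\omega+G\xi$.

The restrictions of $G$ to $\mathcal E$ and to $\mathcal E^\perp$ are independent. An $M\times N$ standard Gaussian matrix with $N\ge M$ has least singular value at least $\sqrt N-\sqrt M-t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek, 2001). So with probability $1-o(1)$, the restriction to $\mathcal E$ has least singular value at least $2\sqrt M$.

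Condition on such a restriction. Then $G\xi$ is Gaussian with covariance at least $I/40$. Writing $G'$ for the restriction to $\mathcal E^\perp$, the observation can be simulated, by adding independent noise, from

$$(G',\ G'a_\omega+\xi'),\qquad \xi'\sim\mathcal N(0,I/40). \tag{15}$$

*The first node cannot be found.* Let $\Lambda_\omega$ be the likelihood ratio of (15) with respect to $(G',\xi')$, and let $\mathbb E_0$ denote expectation under the latter law. Gaussian integration gives

$$\mathbb E_0\Lambda_\omega\Lambda_{\omega'}=\mathbb E\,e^{40\langle G'a_\omega,G'a_{\omega'}\rangle}=\Big[(1-40\langle a_\omega,a_{\omega'}\rangle)^2-1600\|a_\omega\|^2\|a_{\omega'}\|^2\Big]^{-M/2}.$$

Suppose that $\omega,\omega'$ are good and their paths agree through exactly level $i$. Then

$$\langle a_\omega,a_{\omega'}\rangle\le\frac{\beta_i}{400M}+\frac1M.$$

For large $H$, the bracket is therefore at least $1-(\beta_i/5+81)/M\ge1/2$. Using $(1-t)^{-1/2}\le e^t$ on $[0,1/2]$, we obtain

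$$\mathbb E_0\Lambda_\omega\Lambda_{\omega'}\le e^{\beta_i/5+81}\le C2^{\beta_i/2}.$$

For a level-one node $v$, let $\Lambda_v$ be the average of $\Lambda_\omega\mathbf 1\{\omega\text{ good}\}$ over the leaves below $v$. Two independent uniform leaves below $v$ agree through level $i$ with probability $2^{b_1-\beta_i}$. Hence

$$\mathbb E_0\Lambda_v^2\le C\sum_{i=1}^H2^{b_1-\beta_i/2}\le C2^{b_1/2}.$$

For any guess $\hat v$ based on (15), Cauchy–Schwarz now gives

$$\Pr[\hat v=\omega_1,\ \omega\text{ good}]=2^{-b_1}\sum_v\mathbb E_0\big[\Lambda_v\mathbf 1\{\hat v=v\}\big]\le2^{-b_1}\Big(\sum_v\mathbb E_0\Lambda_v^2\Big)^{1/2}\le C2^{-b_1/4}.$$

*The gap.* With probability $1-o(1)$, therefore, $\omega$ is good, $\|x\|\le1$, and the output is not a one-atom code on a leaf below $\omega_1$. On this event,

$$c_\omega\ge0.9\alpha+\gamma-M^{-1/2},\qquad |c_{\omega'}|\le0.9\alpha+M^{-1/2}\quad\text{whenever }\omega'_1\ne\omega_1.$$

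For large $H$ we have $5M^{-1/2}\le\gamma\le0.1$. There are three cases.

- An output on a single leaf $\omega'$ has gap at least $c_\omega^2-c_{\omega'}^2\ge1.78(\gamma-2M^{-1/2})\ge\gamma$.
- The zero output has gap at least $c_\omega^2-2/3\ge0.1\ge\gamma$.
- An output with two or more atoms has gap at least $4/3-1\ge\gamma$.

So some signal in the unit ball has expected gap at least $\gamma/2\ge c\,\varepsilon H\sqrt{m/M}$.

**The consequence.** Consider a $(1,K\varepsilon)$-accurate $(k,M)$-hybrid scheme. If $k>2^{H^2/2}$ or $M>mH^2$, then $k+M\ge mH^2$. Assume neither holds.

A scheme with $M<m$ can be simulated by one with $m$ Gaussian rows. Part 2 would then give $K\ge cH$, which fails for large $H$. So $M\ge m$, and Part 2 gives $M\ge c\,mH^2/K^2$.

Finally, $\log(1/\varepsilon)=\Theta(H\log H)$, so $H=\Theta\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)$. ∎
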